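# The Statistical and Computational Cost of Learning the Activation Function in Random Feature Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study squared-loss regression with random features whose activation is an unknown Lipschitz function, for arbitrary distributions of inputs and weights. Suppose the kernel of the true activation has eigenvalues at most $i^{-t}$, with $t>1$. We show that the minimax risk from $n$ samples is $\Theta(n^{-\min\{2/3,\ t/(t+1)\}})$. Our main result is a polynomial-time algorithm with risk $\tilde O(n^{-\min\{2/3,\ (3t-1)/(4t)\}})$. For $t\ge3$ it is minimax optimal up to a logarithm, and reaches error $\epsilon$ with $\tilde O(\epsilon^{-3/2})$ samples and $\tilde O(\epsilon^{-1/2})$ features. The previous guarantee needed $\tilde O(\epsilon^{-3})$ samples and an exact solution of a nonconvex problem. For every $t$, our algorithm is minimax optimal up to a logarithm over the convex hull of the model, and polynomially better than every linear estimator. Its key step is an operator scaling iteration which, without labels, builds one kernel dominating the kernels of all activations of small effective dimension. Under a planted hardness conjecture, which we verify for low-degree tests, the threshold $t=3$ is sharp: the rate $n^{-2/3}$ is attainable exactly when $t\ge2$, and attainable efficiently (up to logarithms) exactly when $t\ge3$.

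## 1 INTRODUCTION

Random features replace a kernel machine by a network with a frozen first layer (Rahimi and Recht, 2007). Their theory is sharp when the activation is given. If the kernel eigenvalues decay like $i^{-t}$, the optimal risk is $n^{-t/(t+1)}$, and leverage score sampling determines how many features are needed (Caponnetto and De Vito, 2007; Bach, 2017; Rudi and Rosasco, 2017; Li et al., 2021).

Ma et al. (2024) introduced Random Feature models with Learnable Activation Functions (RFLAF), in which the activation is trained too. Ma et al. (2025) proved that $\tilde O(\epsilon^{-3})$ samples give excess squared loss $\epsilon$, and extended leverage score sampling to this model. Three difficulties remain. The sample bound does not use the spectrum, and they leave a refined bound open because the class is not convex. The estimator is the global minimizer of a bilinear problem. Finally, the leverage scores depend on the activation that one is trying to learn. We therefore ask:

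*What does it cost to learn the activation, in samples and in computation?*

Our contributions are the following.

- We give a polynomial-time algorithm with a fast, spectrum-dependent rate. It needs no isometry, incoherence or distributional assumption, and it outputs a narrow network.
- We determine the minimax rates of RFLAF and of its convex hull. Convexifying the model is free, up to a logarithm, exactly when $t\ge3$.
- For $2\le t<3$, we give evidence that no efficient learner reaches the minimax rate. It consists of a reduction from a planted problem and a low-degree lower bound for that problem.
- We compute, without labels, leverage scores that are valid for all activations of small effective dimension simultaneously.

Related work is discussed in Appendix A. Section 2 sets up the problem, Section 3 states the results, and Section 4 gives the algorithm. All proofs are in the appendices.

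## 2 PRELIMINARIES

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. Constants $C$ are absolute, except that they may depend on $t$ where $t$ appears. Throughout, $n\ge2$.

### 2.1 Target Function Class

Let $\mu$ and $P$ be probability measures on $\mathbb R^p$, describing weights and inputs. Let $\Sigma$ be the set of 1-Lipschitz functions on $\mathbb R$ that vanish outside $[0,1]$. For $\sigma\in\Sigma$, define $T_\sigma:L^2(\mu)\to L^2(P)$ by
$$(T_\sigma v)(x)=\mathbb E_{w\sim\mu}[\sigma(w^\top x)v(w)],$$
and put $K_\sigma=T_\sigma T_\sigma^*$. For $t>1$, the target class is
$$\mathcal F_t=\{T_\sigma v:\ \sigma\in\Sigma,\ \ \|v\|_{L^2(\mu)}\le1,\ \ \lambda_i(K_\sigma)\le i^{-t}\text{ for all }i\}.$$
This is a normalized form of the class of Ma et al. (2025), except that we do not require $v$ to be Lipschitz. The spectral condition concerns only the true activation. Other activations may have much flatter spectra.

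**Assumption 2.1.** The learner sees $y_i=f^*(x_i)+g_i$ for $i\le n$, where the $x_i\sim P$ and $g_i\sim N(0,1)$ are independent. It can also sample from $\mu$.

The *risk* is $\mathbb E\|\hat f-f^*\|_{L^2(P)}^2$, the expected excess squared loss. The *worst-case risk* over a class is its supremum over $p$, $\mu$, $P$ and $f^*$ in the class. Our lower bounds hold even if $\mu$ and $P$ are known.

### 2.2 Random Feature Models with Learnable Activation Functions

Draw a pool $w_1,\dots,w_n$ from $\mu$, and let $N=\lceil n^{1/3}\rceil$. We use the linear splines
$$B_k(u)=\sqrt N\int_{-\infty}^u\mathbf 1\{\tfrac{k-1}N\le u'\le\tfrac kN\}\,du',\qquad \sigma_a=\sum_{k=1}^Na_kB_k .$$
Then $\sum_kB_k(u)^2\le1$ and $\int(\sigma_a')^2=|a|^2$.

For a function $f$, write $\mathbf f=(f(x_i))_i/\sqrt n$, and let $\mathbf y=(y_i)_i/\sqrt n$. Define the $n\times n$ matrices
$$(T_k)_{ij}=B_k(w_j^\top x_i)/n,\qquad T_a=\sum_ka_kT_k .$$
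For $Z\in\mathbb R^{N\times n}$, put
$$f_Z(x)=\frac1{\sqrt n}\sum_{k,j}Z_{kj}B_k(w_j^\top x),\qquad\text{so that}\qquad \mathbf f_Z=\sum_kT_kZ^\top e_k .$$
An RFLAF is the rank-one case $Z=az^\top$, for which $\mathbf f_Z=T_az$.

### 2.3 Effective Dimension and Ridge Leverage Scores

For $K\succeq0$, the effective dimension is $d(K,\lambda)=\operatorname{Tr}K(K+\lambda)^{-1}$. We abbreviate $d_\sigma(\lambda)=d(K_\sigma,\lambda)$. If $\lambda_i(K_\sigma)\le i^{-t}$, then
$$d_\sigma(\lambda)\le\int_0^\infty\frac{du}{1+\lambda u^t}=C_t\lambda^{-1/t}.$$
The ridge leverage score of column $j$ of a matrix $T$ is $[T^\top(TT^\top+\lambda)^{-1}T]_{jj}$. These scores sum to $d(TT^\top,\lambda)$.

For symmetric matrices $A$ and $H$, define
$$K_A=\sum_{k,l}A_{kl}T_kT_l^\top,\qquad \Gamma(H)_{kl}=\operatorname{Tr}(T_k^\top HT_l),\qquad G=\Gamma(I).$$
We write $K_a=K_{aa^\top}=T_aT_a^\top$. Both maps preserve the semidefinite order, and $\operatorname{Tr}(A\,\Gamma(H))=\operatorname{Tr}(HK_A)$.

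## 3 THEORETICAL RESULTS

### 3.1 Learning in Polynomial Time

**Theorem 3.1.** *Let $\bar d\ge1$. Suppose $f^*$ is a convex combination of functions $T_\sigma v$ with $\sigma\in\Sigma$, $\|v\|_{L^2(\mu)}\le1$ and $d_\sigma(n^{-1/2})\le\bar d$. Put*
$$\epsilon=n^{-2/3}+\sqrt{\bar d}\;n^{-3/4}.$$
*Given $\bar d$, Algorithm 2 runs in time polynomial in $n$ and $p$. Its output has risk at most $C\epsilon\log n$. It is a sum of at most $Cn\epsilon\log^2n$ terms $h(w^\top x)$, where $w$ is in the pool and $h$ is a linear spline.*

The choice $\bar d=\sqrt n$ is always valid, so $\tilde O(\epsilon^{-2})$ samples suffice with no spectral assumption. On $\mathcal F_t$ and its convex hull we may take $\bar d=C_tn^{1/(2t)}$. Risk $\epsilon$ is then reached with
$$\tilde O\big(\epsilon^{-\max\{\frac32,\frac{4t}{3t-1}\}}\big)\text{ samples}\qquad\text{and}\qquad\tilde O\big(\epsilon^{-\max\{\frac12,\frac{t+1}{3t-1}\}}\big)\text{ features}.$$

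### 3.2 Minimax Rates

An estimator is *linear* if it is affine in the labels, with coefficients that may depend on anything else the learner knows. This includes ridge regression with any kernel chosen without the labels.

**Theorem 3.2.** *Fix $t>1$.*

1. *The minimax risk over $\mathcal F_t$ is $\Theta(n^{-\min\{2/3,\ t/(t+1)\}})$.*
2. *The minimax risk over $\operatorname{conv}\mathcal F_t$ is $n^{-\min\{2/3,\ (3t-1)/(4t)\}}$, up to a factor $O(\log n)$.*
3. *Every linear estimator has worst-case risk $\Omega(n^{-2t/(3t+1)})$ over $\mathcal F_t$.*

### 3.3 A Computational Threshold

For $2\le t<3$, exhaustive search attains $n^{-2/3}$ and Theorem 3.1 does not. We relate this gap to a testing problem.

Fix $1<t<3$ and $0<\eta<\frac{t-1}{t+1}$. As $p\to\infty$, set
$$L=\lceil p^{(t-1)/2}\rceil,\qquad m=\lceil(Lp)^{1-\eta}\rceil,\qquad\Delta=(p/L)^{1/4}.$$
Let $\Omega$ be the set of $L\times p$ matrices whose columns all belong to $\{\pm e_1,\dots,\pm e_L\}$. We observe $(\Phi_i,u_i)_{i\le m}$, where $u_i=\zeta_i+\Delta\xi_i$ and the $\xi_i$ are independent standard Gaussians. There are two hypotheses.

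- **Planted ($\mathbb P$).** Draw $a\in\{\pm1\}^L$ and $v\in\{\pm1\}^p$ uniformly. Draw the $\Phi_i$ independently and uniformly from $\{\Phi\in\Omega:|a^\top\Phi v|\le\Delta\}$, and set $\zeta_i=a^\top\Phi_iv$.
- **Null ($\mathbb Q$).** Draw the $\Phi_i$ independently and uniformly from $\Omega$. Independently, draw each $\zeta_i$ as a sum of $p$ random signs conditioned on $|\zeta_i|\le\Delta$.

This is a discrete analogue of the negatively spiked Wishart model, with spike $a\otimes v$.

**Theorem 3.3.** *Let $D=o((Lp)^{\eta/2})$. Let $F$ be a sum of functions in $L^2(\mathbb Q)$, each depending on at most $D$ of the $mp$ columns and arbitrarily on $u_1,\dots,u_m$. Then, uniformly in $F$,*
$$|\mathbb E_{\mathbb P}F-\mathbb E_{\mathbb Q}F|\le o(1)\sqrt{\operatorname{Var}_{\mathbb Q}F}.$$

**Conjecture 3.4.** *For all such $t$ and $\eta$, no polynomial-time test distinguishes $\mathbb P$ from $\mathbb Q$ with error probability $o(1)$.*

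**Theorem 3.5.** *Assume Conjecture 3.4. Let $1<t<3$ and $\gamma>\frac{5t+1}{7t+3}$. Then no polynomial-time learner has worst-case risk $O(n^{-\gamma})$ over $\mathcal F_t$. The learner may output any efficiently evaluable predictor.*

The exponent $\frac{5t+1}{7t+3}$ is below $2/3$ exactly when $t<3$. It is below the minimax exponent for $\frac{3+\sqrt{17}}4<t<3$, where $\frac{3+\sqrt{17}}4\approx1.78$.

**Table 1: Samples needed for risk $\epsilon$ over $\mathcal F_t$, written as $\epsilon^{-\kappa}$ up to logarithms.**

| Setting | Exponent $\kappa$ | $t=2$ | $t=3$ |
|---|---|---|---|
| Ma et al. (2025), upper bound | $3$ | 3 | 3 |
| Linear estimators, lower bound | $\frac32+\frac1{2t}$ | 7/4 | 5/3 |
| **Algorithm 2, upper bound** | $\max\{\frac32,\frac{4t}{3t-1}\}$ | 8/5 | 3/2 |
| Polynomial time, conditional lower bound ($t<3$) | $\frac{7t+3}{5t+1}-o(1)$ | 17/11 | – |
| **Minimax** | $\max\{\frac32,1+\frac1t\}$ | 3/2 | 3/2 |
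| Known activation | $1+\frac1t$ | 3/2 | 4/3 |

### 3.4 Discussions of the Main Results

**Comparison with previous results.** The bound of Ma et al. (2025) is the best previous one we know for this setting. We improve its sample exponent for every spectrum and remove the nonconvex optimization. Their sampling algorithm has a width bound in terms of the effective dimension of a *learned* kernel. Our width bound depends only on the true kernel.

**Interpretation of the bounds.** Statistically, the two unknowns have additive costs: $n^{-t/(t+1)}$ for $v$, and the one-dimensional Lipschitz rate $n^{-2/3}$ for $\sigma$. Thus not knowing the activation is free exactly when $t\le2$. The convex hull contains instances in which the dimensions of the two unknowns multiply. These instances dominate the risk exactly when $t<3$.

**Limitation of the results.**

- For $1<t<3$, the exact polynomial-time exponent over $\mathcal F_t$ remains open.
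- Conjecture 3.4 is introduced here and is not derived from a standard assumption. Theorem 3.3 is only evidence for it, since low-degree predictions can fail (Jia and Vijayaraghavan, 2026; Mao, 2026).
- Algorithm 2 gives each retained feature its own spline. Its width exceeds the $\tilde O(\epsilon^{-1/t})$ available when $\sigma$ is known.
- The lower bounds use finitely supported $\mu$, in a dimension that may grow. Particular weight distributions may be easier.
- We treat only the squared loss and report no experiments.

## 4 ALGORITHM

The activations of small effective dimension form a nonconvex set. The first algorithm encloses this set in an ellipsoid whose kernel still has small effective dimension.

> **Algorithm 1: Scaling the activation basis**
>
> **Input:** $T_1,\dots,T_N$, a number $r\ge1$, and a ridge parameter $\theta\in(0,1]$.
>
> 1. Set $J=\lceil\log_2(1/\theta)\rceil$, $\theta_s=2^{J-s}\theta$ and $A_0=I$.
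> 2. For $s=0,\dots,J-1$, set
> $$A_{s+1}=\Big(I+\tfrac1r\,\Gamma\big((K_{A_s}+\theta_s)^{-1}\big)\Big)^{-1}.$$
> 3. Return $A=A_J$.

**Theorem 4.1.** *Let $T_1,\dots,T_N$ be any real matrices of a common size with $G\preceq I$. The output satisfies $0\prec A\preceq I$ and:*

*(a) $aa^\top\preceq2A$ for every $a$ with $|a|\le1$ and $d(K_a,\theta)\le r/2$;*

*(b) $d(K_A,\theta)\le2r\,d(G,r\theta)$;*

*(c) $\Gamma((K_A+\theta)^{-1})\preceq2rA^{-1}$.*

*The spline matrices of Section 2.2 always satisfy $G\preceq I$, and for them the bound in (b) is at most $4\pi\sqrt{r/\theta}$.*

Parts (a) and (b) give the dominating kernel. Ridge regression with it is still a linear estimator, so it is subject to Theorem 3.2(3). Part (c) lets us do better: in the rescaled basis, all activations have small tails, which makes the nuclear norm effective.

**Corollary 4.2.** *For $r\ge1$ and $\lambda\in(0,1]$, one can compute without labels numbers $\tilde\ell_1,\dots,\tilde\ell_n$ with sum at most $8\pi\sqrt{r/\lambda}$. They dominate the ridge leverage scores of every $T_a$ with $|a|\le1$ and $d(K_a,\lambda)\le r/2$.*

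This total is of the order of the geometric mean of $r$, the total for a known activation, and $1/\lambda$, the total for plain sampling.

> **Algorithm 2: Learning RFLAF by scaling, convex fitting and resampling**
>
> **Input:** the data and $\bar d$. Let $\epsilon$ be as in Theorem 3.1.
>
> 1. Draw the pool. Run Algorithm 1 with $r=128(\bar d+1)$ and $\theta=n^{-1/2}$ to obtain $A$.
> 2. Find $\hat Z$ minimizing $|\mathbf f_{A^{1/2}Z}-\mathbf y|^2$ over $\|Z\|_*\le3$, to accuracy $1/n$. Put $\hat f=f_{A^{1/2}\hat Z}$.
> 3. Set $\kappa_j=\sqrt{[(\hat Z^\top\hat Z)^{1/2}]_{jj}}$ and $c_j=A^{1/2}\hat Ze_j/\kappa_j$, with $c_j=0$ if $\kappa_j=0$. Let $\Psi$ have columns $\psi_j=T_{c_j}e_j$. If $\Psi=0$, return $0$.
> 4. Let $\ell_j$ be the ridge leverage scores of $\Psi$ at level $\epsilon$, and let $\hat d=\sum_j\ell_j$. Draw $S=\lceil16(2\hat d+1)\log n\rceil$ independent indices $j_1,\dots,j_S$ from $q_j=\frac12(\ell_j/\hat d+1/n)$.
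> 5. Return the function
> $$\tilde f(x)=\sum_{s=1}^S\frac{\beta_s}{\sqrt{nSq_{j_s}}}\,\sigma_{c_{j_s}}(w_{j_s}^\top x)$$
> that minimizes $|\tilde{\mathbf f}-\hat{\mathbf f}|$ subject to $|\beta|^2\le6$.

**Discussion of the time and space complexity.** We count real arithmetic operations, with spectral decompositions at cubic cost. Each of the $O(\log n)$ scaling steps costs $O(Nn^3)$. Step 2 has a quadratic objective with bounded Hessian, so $O(n)$ Frank–Wolfe iterations suffice (Jaggi, 2013). The total is $\tilde O(n^{10/3}+n^2p)$ time and $O(Nn^2+np)$ space. A prediction needs $S$ inner products and $S$ spline evaluations.

## 5 CONCLUSION

We have determined the sample complexity of learning a Lipschitz activation in a random feature model. A convex method attains it for $t\ge3$ after a label-free change of basis, and under Conjecture 3.4 this threshold cannot be lowered. The main remaining question is the exact polynomial-time exponent for $t<3$.

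# Supplementary Materials

## A RELATED WORK

**Random features and kernel learning.** The fast rates cited in the introduction, and the recent results of Wang (2026), concern a given feature map. Avron et al. (2019) construct universal leverage scores for stationary kernels on an interval, using Fourier structure. Meyer and Musco (2020) bound the sample cost of choosing among such kernels through a net. The upper bound in Theorem 3.2(1) is also a net argument. Steps 4–5 of Algorithm 2 are standard leverage resampling (Bach, 2017; Li et al., 2021), placed after a first fit as in Ma et al. (2025).

**Scaling.** Algorithm 1 is a regularized operator Sinkhorn iteration (Gurvits, 2004; Garg et al., 2016). Franks et al. (2022) use such iterations to find shrunk subspaces of matrix spaces. The update also resembles the Lewis weight iteration (Cohen and Peng, 2015), and halving the ridge parameter follows Kapralov et al. (2014). The closest statistical idea is due to Kelner et al. (2024). They compute a label-free diagonal rescaling before running the Lasso, and split off a low-dimensional subspace in the analysis. We are not aware of an earlier form of Theorem 4.1.

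**Lower bounds.** Comparing second moments to bound linear estimators goes back to Donoho et al. (1990). Low-degree bounds (Hopkins, 2018) for negative spikes appear in Bandeira et al. (2020). Buhai et al. (2024) and Kelner et al. (2024) use negative spikes to prove conditional hardness of improper sparse regression. Our reduction adapts that idea and uses Gaussian cloning (Brennan et al., 2018).

## B UPPER BOUNDS ON THE EFFECTIVE DIMENSION

The matrix $K(K+\lambda)^{-1}$ is bounded by both $I$ and $K/\lambda$. Hence, for every orthogonal projection $\Pi$,
$$d(K,\lambda)\le\operatorname{rank}\Pi+\operatorname{Tr}((I-\Pi)K)/\lambda. \tag{1}$$
If $\Pi$ projects onto the eigenvectors with eigenvalue at least $\lambda$, the right side equals $\sum_i\min\{1,\lambda_i/\lambda\}\le2d(K,\lambda)$. We call this $\Pi$ the *top projection* of $K$.

**Lemma B.1.** *For any pool and inputs, $\operatorname{Tr}G\le1$ and $\lambda_k(G)\le16/k^2$. Consequently $d(G,\lambda)\le2\pi/\sqrt\lambda$.*

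*Proof.* Let $\nu$ be the empirical measure of the $n^2$ numbers $w_j^\top x_i$. Then $a^\top Ga=\int\sigma_a^2\,d\nu$, and $\operatorname{Tr}G=\int\sum_kB_k^2\,d\nu\le1$.

Fix $l\ge1$. Take as knots the points $1/l,2/l,\dots,1$ and those $l$-quantiles of $\nu$ that lie in $[0,1]$. There are at most $2l$ knots. They split $[0,1]$ into open intervals of length at most $1/l$ and mass at most $1/l$.

If $\sigma_a$ vanishes at the knots, it also vanishes outside $[0,1]$. On each interval $I$ we have $\sigma_a^2\le|I|\int_I(\sigma_a')^2$. Thus $a^\top Ga\le|a|^2/l^2$ on a subspace of codimension at most $2l$, and so $\lambda_{2l+1}(G)\le l^{-2}$. Together with $\lambda_1(G)\le1$, this gives $\lambda_k(G)\le16/k^2$. Finally,
$$d(G,\lambda)\le\int_0^\infty\frac{16\,du}{16+\lambda u^2}=\frac{2\pi}{\sqrt\lambda}.\qquad\square$$

**Lemma B.2.** *Let $\phi$ be a random vector of norm at most 1 in a separable Hilbert space. Let $M=\mathbb E\,\phi\otimes\phi$, and let $\hat M$ be its empirical version from $n$ copies. With probability at least $1-e^{-n\lambda}$, we have $d(\hat M,\lambda)\le4d(M,\lambda)+1$.*

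*Proof.* Let $\Pi$ be the top projection of $M$. By Lemma D.1(a), with the stated probability,
$$\operatorname{Tr}((I-\Pi)\hat M)\le2\operatorname{Tr}((I-\Pi)M)+\lambda .$$
Now apply (1). $\square$

**Lemma B.3.** *Let $f=T_\sigma v$ with $\sigma\in\Sigma$ and $\|v\|_{L^2(\mu)}\le1$, and let $\lambda\ge n^{-2/3}$. There are $a\in\{0,\pm N^{-1/2}\}^N$, a vector $z\in\mathbb R^n$ and an event $E$, all independent of the noise, such that*
$$\mathbb E|\mathbf 1_ET_az-\mathbf f|^2\le Cn^{-2/3}.$$
*On $E$, we have $|z|^2\le3$ and $d(K_a,\lambda)\le64(d_\sigma(\lambda)+1)$.*

*Proof.* Round each value $\sigma(k/N)$ down to a multiple of $1/N$, and interpolate linearly. The result is $\sigma_a$ for some $a$ of the stated form, and $\|\sigma_a-\sigma\|_\infty\le2/N$.

Let $\bar v=v\,\mathbf 1\{|v|\le n^{1/3}\}$ and $z_j=\bar v(w_j)/\sqrt n$. For fixed $x$, the value $f_{az^\top}(x)$ is an average of $n$ independent terms, each with second moment at most 1. Its bias relative to $f(x)$ is at most $2/N+\mathbb E|v-\bar v|\le3n^{-1/3}$. Hence $\mathbb E|T_az-\mathbf f|^2\le Cn^{-2/3}$. Lemma D.1(a), applied to $\bar v(w_j)^2/n^{2/3}$, gives $|z|^2\le3$ except with probability $e^{-n^{1/3}}$.

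Let $\hat T_{ij}=\sigma(w_j^\top x_i)/n$. Apply Lemma B.2 first to $\sigma(w^\top\cdot)\in L^2(P)$. Then, given the pool, apply it to $(\sigma(w_j^\top x)/\sqrt n)_j\in\mathbb R^n$. The empirical operator in the first application has the same nonzero spectrum as the population operator in the second. Hence
$$d(\hat T\hat T^\top,\lambda)\le16d_\sigma(\lambda)+5,$$
except with probability $2e^{-n^{1/3}}$. Since $\|T_a-\hat T\|_F^2\le4/N^2\le4\lambda$, inequality (1) with the top projection of $\hat T\hat T^\top$ gives
$$d(K_a,\lambda)\le4d(\hat T\hat T^\top,\lambda)+8\le64d_\sigma(\lambda)+28 .$$
Let $E$ be the intersection of these events. Its complement adds at most $3e^{-n^{1/3}}$ to the error, because $|\mathbf f|\le1$. $\square$

## C PROOFS OF THE MAIN THEOREMS

### C.1 Proof of Theorem 3.1

The parameter choices give
$$\sqrt{r/\theta}\le16n\epsilon,\qquad r\theta\le256n\epsilon^2,\qquad \frac1{n\epsilon}\le n\epsilon^2. \tag{2}$$

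**Step 1: a feasible comparator.** Write $f^*=\sum_l\pi_lT_{\sigma_l}v_l$ as a convex combination. Apply Lemma B.3 to each term with $\lambda=\theta$, and put
$$Z^\circ=\sum_l\pi_l\mathbf 1_{E_l}A^{-1/2}a_lz_l^\top .$$
On $E_l$ we have $d(K_{a_l},\theta)\le r/2$, so Theorem 4.1(a) gives $|A^{-1/2}a_l|^2\le2$. Thus $\|Z^\circ\|_*\le\sqrt6<3$. By convexity, $\mathbf f^\circ=\mathbf f_{A^{1/2}Z^\circ}$ satisfies $\mathbb E|\mathbf f^\circ-\mathbf f^*|^2\le Cn^{-2/3}$.

**Step 2: removing a subspace.** Condition on the pool and the inputs. Choose an orthogonal matrix $O$ such that, with $U=A^{1/2}O$, the matrix $U^\top GU$ is diagonal with nonincreasing entries. Put $S_k=T_{Ue_k}$. Since $A\preceq I$, Lemma B.1 gives
$$\|S_k\|_F^2=\lambda_k(A^{1/2}GA^{1/2})\le16/k^2 .$$

Let $V\subseteq\mathbb R^n$ be spanned by the following vectors:

- the eigenvectors of $K_A$ with eigenvalue at least $\theta$;
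- for each $k\le N$, the top $\lfloor n\epsilon/k\rfloor$ left singular vectors of $S_k$ (all of them, if there are fewer).

By Theorem 4.1(b) and (2), $\dim V\le Cn\epsilon\log n$.

Let $Q$ project onto $V^\perp$. The first family gives $Q\preceq2\theta(K_A+\theta)^{-1}$, so Theorem 4.1(c) yields
$$\Gamma(Q)\preceq4r\theta A^{-1}. \tag{3}$$
The second family gives $\|QS_k\|^2\le\|S_k\|_F^2\,k/(n\epsilon)\le16/(kn\epsilon)$. Therefore
$$\Big\|\sum_kS_k^\top QS_k\Big\|\le\frac{C\log n}{n\epsilon}. \tag{4}$$

**Step 3: the noise.** Let $X$ be the $N\times n$ matrix with rows $g^\top QS_k$. It is a matrix Gaussian series with
$$\mathbb EXX^\top=U^\top\Gamma(Q)U,\qquad\mathbb EX^\top X=\sum_kS_k^\top QS_k .$$
By (2)–(4), both have norm at most $Cn\epsilon^2\log n$. Lemma D.1(b) gives $\mathbb E\|X\|\le C\sqrt n\,\epsilon\log n$.

For every $Z$ we have $\langle Qg,\mathbf f_{A^{1/2}Z}\rangle=\langle X,O^\top Z\rangle$. Since $\|\hat Z-Z^\circ\|_*\le6$,
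$$\langle g,\hat{\mathbf f}-\mathbf f^\circ\rangle\le|(I-Q)g|\,|\hat{\mathbf f}-\mathbf f^\circ|+6\|X\| .$$
Lemma D.2 and $\mathbb E|(I-Q)g|^2=\dim V$ now give
$$\mathbb E|\hat{\mathbf f}-\mathbf f^*|^2\le C\epsilon\log n. \tag{5}$$

**Step 4: the learned kernel has small effective dimension.** Take a singular value decomposition $\hat Z=\sum_l\rho_lb_lh_l^\top$. Then $\kappa_j^2=\sum_l\rho_lh_{lj}^2$, so $|\kappa|^2\le3$. Also $\hat{\mathbf f}=\Psi\kappa$. Put
$$\bar A=A^{1/2}\Big(\sum_l\rho_lb_lb_l^\top\Big)A^{1/2}.$$
By Cauchy–Schwarz, $c_jc_j^\top\preceq\bar A$ for every $j$. In particular $|c_j|^2\le3$. For $u\in\mathbb R^n$, it follows that
$$\langle u,\psi_j\rangle^2\le\sum_{k,l}\bar A_{kl}(u^\top T_ke_j)(u^\top T_le_j).$$
Summing over $j$ gives $\Psi\Psi^\top\preceq K_{\bar A}$. By (3),
$$\operatorname{Tr}(Q\Psi\Psi^\top)\le\operatorname{Tr}(\bar A\,\Gamma(Q))\le4r\theta\|\hat Z\|_*\le12r\theta .$$
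Now (1) and (2) give $\hat d\le\dim V+12r\theta/\epsilon\le Cn\epsilon\log n$. This proves the width bound.

**Step 5: resampling.** Let $\tilde\Psi$ have columns $\psi_{j_s}/\sqrt{Sq_{j_s}}$, so that $\tilde{\mathbf f}=\tilde\Psi\beta$. Put $W=(\Psi\Psi^\top+\epsilon)^{-1/2}$. The independent matrices
$$S^{-1}W\big(\psi_{j_s}\psi_{j_s}^\top/q_{j_s}+\epsilon I\big)W$$
have norm at most $(2\hat d+1)/S$, and their sum has mean $I$. By Lemma D.1(c), with probability at least $1-1/n$,
$$\tilde\Psi\tilde\Psi^\top+\epsilon\succeq\tfrac12(\Psi\Psi^\top+\epsilon).$$
On this event,
$$\min_\beta\big\{|\tilde\Psi\beta-\Psi\kappa|^2+\epsilon|\beta|^2\big\}=\epsilon\,\kappa^\top\Psi^\top(\tilde\Psi\tilde\Psi^\top+\epsilon)^{-1}\Psi\kappa\le2\epsilon|\kappa|^2\le6\epsilon .$$
The minimizer satisfies $|\beta|^2\le6$, so it is feasible and $|\tilde{\mathbf f}-\hat{\mathbf f}|^2\le6\epsilon$. Off this event, $\beta=0$ is feasible, and $|\hat{\mathbf f}|^2\le9\|K_A\|\le9$. Hence (5) also holds for $\tilde{\mathbf f}$.

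Finally, $q_j\ge1/(2n)$ implies
$$\sum_s\frac{|\beta_s|\,|c_{j_s}|}{\sqrt{nSq_{j_s}}}\le\sqrt6\,|\beta|\le6 .$$
Lemma D.3 therefore converts the in-sample bound into the risk bound. $\square$

### C.2 Proof of Theorem 3.2

**Upper bounds.** The upper bound in part 2 is Theorem 3.1.

For part 1, let $\lambda=n^{-\min\{2/3,\,t/(t+1)\}}$ and $k=64(C_t\lambda^{-1/t}+1)$. Then $k+N\le Cn\lambda$. Let $\mathcal A$ consist of those $a\in\{0,\pm N^{-1/2}\}^N$ with $d(K_a,\lambda)\le k$. Take the least squares fit over all RFLAFs $f_{az^\top}$ with $a\in\mathcal A$ and $|z|^2\le3$. Lemma B.3 provides a feasible $\mathbf f^\circ$ with $\mathbb E|\mathbf f^\circ-\mathbf f^*|^2\le Cn^{-2/3}$.

Let $\Pi_a$ project onto the span of $\mathbf f^\circ$ and the eigenvectors of $K_a$ with eigenvalue at least $\lambda$. Its rank is at most $2k+1$. The matrix $M_a=T_a^\top(I-\Pi_a)$ satisfies $\|M_a\|^2\le\lambda$ and $\|M_a\|_F^2\le2k\lambda$. The fit obeys
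$$\langle g,\hat{\mathbf f}-\mathbf f^\circ\rangle\le\max_{a\in\mathcal A}|\Pi_ag|\;|\hat{\mathbf f}-\mathbf f^\circ|+\sqrt3\max_{a\in\mathcal A}|M_ag| .$$
Gaussian concentration and a union bound over $|\mathcal A|\le3^N$ give
$$\mathbb E\max_a|\Pi_ag|^2\le C(k+N),\qquad\mathbb E\max_a|M_ag|\le C\sqrt{\lambda(k+N)} .$$
Lemmas D.2 and D.3 bound the risk by $C\lambda$.

**An embedding.** Let $\mu$ be uniform on $e_1,\dots,e_p$. For an integer $L\ge1$, put $\tau=1/(4L)$. For $a\in\{\pm1\}^L$, let $\omega_a\in\Sigma$ be piecewise linear, with values $0,\ \tau a_l,\ -\tau a_l,\ 0$ at the points
$$\tfrac{l-1}L,\quad\tfrac{l-3/4}L,\quad\tfrac{l-1/4}L,\quad\tfrac lL\qquad(1\le l\le L).$$
For $\Phi\in\Omega$, define $x(\Phi)\in\mathbb R^p$ as follows. Its $j$th coordinate is $(l-3/4)/L$ if column $j$ of $\Phi$ is $e_l$, and $(l-1/4)/L$ if that column is $-e_l$. Then
$$\omega_a(e_j^\top x(\Phi))=\tau a^\top\Phi e_j,\qquad(T_{\omega_a}v)(x(\Phi))=\frac\tau p\,a^\top\Phi v, \tag{6}$$
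and $\|v\|_{L^2(\mu)}^2=|v|^2/p$.

**Lower bounds.** We use the following standard fact. Suppose $P$ is uniform on $m$ points, and the values of $f^*$ there are independent uniform elements of $\{\pm c\}$, with $c^2\le m/n$. Then every estimator has average risk $\Omega(c^2)$. Indeed, each point is sampled at most $2n/m$ times with probability at least $1/2$. Its sign is then observed at signal-to-noise ratio at most 2, so its expected posterior variance is $\Omega(c^2)$.

Let $p$ and $L$ be powers of two, and let $H$ be a Hadamard matrix of order $p$. Let $P$ be uniform on the $Lp$ points $x(e_le_h^\top H)$, indexed by $(l,h)$. By (6), every $K_{\omega_a}$ has exactly $p$ nonzero eigenvalues, all equal to $\tau^2/p$. The spectral condition therefore holds if $L^2\ge p^{t-1}$. Viewing functions as $L\times p$ arrays, $\mathcal F_t$ then contains
$$\frac\tau{\sqrt p}\,au^\top\qquad\text{for all }a\in\{\pm1\}^L,\ |u|^2\le p. \tag{7}$$

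In case (i) below we vary $L$. In the other cases we vary $p$, and take $L$ to be the least power of two with $L^2\ge p^{t-1}$. In each case we choose the smallest value for which $c^2\le m/n$.

*(i) Unknown activation.* Take $p=1$, $m=L$ and $c=\tau$. Then $L\asymp n^{1/3}$, giving the lower bound $n^{-2/3}$.

*(ii) Unknown outer weights.* Restrict $P$ to the points with $l=1$, which leaves the eigenvalues unchanged. Take $m=p$ and $c^2=\tau^2/p\asymp p^{-t}$. This gives $n^{-t/(t+1)}$ and completes part 1.

*(iii) Convex hull.* Expand any $Y\in\{\pm1\}^{L\times p}$ as $\sum_la^{(l)}u_l^\top$, where the $a^{(l)}$ are the rows of a Hadamard matrix of order $L$. Then $\sum_l|u_l|^2=p$, so $\sum_l|u_l|\le\sqrt{Lp}$. By (7), $\tau Y/\sqrt{Lp}\in\operatorname{conv}\mathcal F_t$. Take $m=Lp\asymp p^{(t+1)/2}$ and $c^2=\tau^2/(Lp)\asymp p^{-(3t-1)/2}$. Then $n\asymp p^{2t}$, giving $n^{-(3t-1)/(4t)}$. With (i), this proves part 2.

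*(iv) Linear estimators.* The risk of a linear estimator is a quadratic polynomial in the values of $f^*$. If $a$ and $u$ are uniform sign vectors, then $au^\top$ has the same first two moments as a uniform sign array. The average risk over (7) therefore equals the average risk over the full cube with $m=Lp$ and $c^2=\tau^2/p\asymp p^{-t}$. Here $n\asymp p^{(3t+1)/2}$, which proves part 3. $\square$

### C.3 Proof of Theorem 3.3

Fix $(a,v)$ and consider one observation. Put $s_j=v_ja^\top\Phi e_j$. Under $\mathbb Q$, the $s_j$ are independent uniform signs. The variable $u$ has the same law under both hypotheses. So the likelihood ratio is
$$\sum_{I\subseteq[p]}\chi_{|I|}(u)\prod_{j\in I}s_j,\qquad\chi_k(u)=\mathbb E_{\mathbb P}[s_1\cdots s_k\mid u].$$
Put $W_k=\binom pk\mathbb E\chi_k(u)^2$, so that $W_0=1$.

**Bounding $W_k$.** Let $E_k$ be the $k$th elementary symmetric polynomial. Given $\zeta=\sum_js_j$, the vector $s$ is uniform on a slice of the cube. Jensen's inequality therefore gives
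$$W_k\le\mathbb E_{\mathbb P}[E_k(s)^2]\Big/\binom pk .$$
In particular, $W_1\le\Delta^2/p=(Lp)^{-1/2}$. For general $k$, use
$$\sum_kE_k(s)z^k=(1-z^2)^{(p-|\zeta|)/2}(1\pm z)^{|\zeta|}.$$
Since $|\zeta|\le\sqrt p$, Cauchy's estimate on the circle $|z|=\sqrt{k/p}$ gives $|E_k(s)|\le(p/k)^{k/2}e^{3k/2}$. As $\binom pk\ge(p/k)^k$, we obtain $W_k\le e^{3k}$.

**The projected likelihood ratio.** Let $\Lambda$ be the orthogonal projection of $d\mathbb P/d\mathbb Q$ onto the functions allowed in the theorem. Each $s_j$ has mean zero and depends on one column. Hence $\Lambda$ is obtained by expanding the product over the $m$ observations, retaining the terms with at most $D$ signs, and averaging over $(a,v)$.

Let $(a',v')$ be an independent copy. Put
$$\alpha=\langle a,a'\rangle/L,\qquad b_j=v_jv_j',\qquad\beta=\frac1p\sum_jb_j .$$
Then $\mathbb E_{\mathbb Q}[s_js_j']=\alpha b_j$, and $\alpha$ is independent of $b$. Writing $K=\sum_ik_i$,
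$$\mathbb E_{\mathbb Q}\Lambda^2=\sum_{k_1+\dots+k_m\le D}\ \prod_i\frac{W_{k_i}}{\binom p{k_i}}\cdot\mathbb E\alpha^K\cdot\mathbb E\prod_iE_{k_i}(b).$$

Every monomial in $b$ has nonnegative expectation, and $k!\,E_k(b)$ is part of the expansion of $(p\beta)^k$. Thus
$$0\le\mathbb E\prod_iE_{k_i}(b)\le p^K\,\mathbb E\beta^K\Big/\prod_ik_i!\,.$$
For large $p$ we have $D\le p/2$, so $k!\binom pk\ge(p/2)^k$ for $k\le D$. Also $0\le\mathbb E\alpha^K\le(K/L)^{K/2}$ and $0\le\mathbb E\beta^K\le(K/p)^{K/2}$. With $\rho=2D/\sqrt{Lp}=o(1)$, these bounds give
$$\mathbb E_{\mathbb Q}\Lambda^2\le\Big(\sum_kW_k\rho^k\Big)^m\le\Big(1+\frac\rho{\sqrt{Lp}}+C\rho^2\Big)^m\le\exp\Big(\frac{CmD^2}{Lp}\Big)=1+o(1).$$
Since $\mathbb E_{\mathbb Q}\Lambda=1$, Cauchy–Schwarz applied to $\operatorname{Cov}_{\mathbb Q}(\Lambda,F)$ finishes the proof. $\square$

### C.4 Proof of Theorem 3.5

Suppose such a learner exists. We construct a test. Use the embedding (6), and let $P$ be uniform on the points $x(\Phi_1),\dots,x(\Phi_m)$. Put
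$$f_i=\frac\tau p\zeta_i,\qquad c=\frac{\tau\Delta}p,\qquad R=\Big\lfloor\frac1{2c^2}\Big\rfloor,\qquad n=\Big\lfloor\frac{mR}2\Big\rfloor .$$
Then $|f_i|\le c$, and
$$c^2\asymp p^{-(5t+1)/4},\qquad n\asymp p^{(7t+3)/4-\eta(t+1)/2}.$$
Choose $\eta$ so small that $n^{-\gamma}=o(c^2)$.

**The test.** We observe $\tau u_i/p=f_i+c\xi_i$. Repeat this number $2R$ times, and add an independent vector with law $N(0,I_{2R}-c^2\mathbf 1\mathbf 1^\top)$. Given all the $\Phi_i$ and $f_i$, this produces $2R$ independent $N(f_i,1)$ labels for each $i$.

Draw $n$ uniform indices in $[m]$. For each draw $i$, give the learner $x(\Phi_i)$ and an unused label from the first $R$ labels of index $i$. These run out with probability at most $me^{-\Omega(R)}=o(1)$, in which case the test answers arbitrarily. Run the learner within its time bound, and clip its predictions $\hat f_i$ to $[-c,c]$.

Let $\bar y_i$ be the mean of the last $R$ labels of index $i$. Define
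$$\hat{\mathcal E}=\frac1m\sum_i(\hat f_i-\bar y_i)^2-\frac1R,\qquad\mathcal E=\frac1m\sum_i(\hat f_i-f_i)^2 .$$
Conditionally on everything except the noise in these last labels, $\hat{\mathcal E}$ has mean $\mathcal E$ and variance $O(c^4/m)$. So $\hat{\mathcal E}=\mathcal E+o(c^2)$ with probability $1-o(1)$ under both hypotheses.

**Planted case.** By (6), the regression function is $T_{\omega_a}v$. We check the spectral condition.

The matrix $s_{ij}=v_ja^\top\Phi_ie_j$ has independent rows of squared norm $p$. Within a row the coordinates are exchangeable, and
$$\mathbb Es_{i1}s_{i2}=\frac{\mathbb E\zeta^2-p}{p(p-1)}\in\Big[-\frac1{p-1},\,0\Big].$$
The second moment matrix of a row therefore has norm in $[1,2]$. By Lemma D.1(c), $\|s\|^2\le4m$ except with probability $pe^{-m/(3p)}$. This is $o(1)$, because $\eta<\frac{t-1}{t+1}$.

On that event, $K_{\omega_a}$ has rank at most $p$ and norm $\tau^2\|s\|^2/(mp)\le4\tau^2/p\le p^{-t}$. Hence $f^*\in\mathcal F_t$. The learner's guarantee and Markov's inequality give $\mathcal E=o(c^2)$ with probability $1-o(1)$.

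**Null case.** Condition on the $\Phi_i$, the sampled indices, the learner's randomness, and the first $R$ labels of every index. The $\hat f_i$ are now fixed and the $f_i$ are independent. Their posterior variances $V_i\in[0,c^2]$ are i.i.d. functions of those labels.

Even if $|f_i|$ were revealed, its sign would be a fair coin observed at signal-to-noise ratio $Rf_i^2\le1/2$. Thus $\mathbb EV_i=\Omega(\mathbb Ef_i^2)$. Moreover $\mathbb E\zeta^2=\Omega(\Delta^2)$, since $\Delta\to\infty$ and the binomial weights within $[-\Delta,\Delta]$ are comparable. So $\mathbb EV_i\ge c_0c^2$ for an absolute constant $c_0>0$.

The conditional mean of $\mathcal E$ is at least $\frac1m\sum_iV_i$. Chebyshev's inequality, applied to this average and then conditionally to $\mathcal E$, gives $\mathcal E\ge c_0c^2/2$ with probability $1-o(1)$.

Comparing $\hat{\mathcal E}$ with $c_0c^2/4$ distinguishes the hypotheses in time polynomial in $p$. This contradicts Conjecture 3.4. $\square$

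## D TECHNICAL LEMMAS

**Lemma D.1 (Known concentration inequalities).**

*(a) (Chernoff.) For independent $X_i\in[0,1]$, we have $\Pr(\sum X_i>2\sum\mathbb EX_i+u)\le e^{-u}$.*

*(b) (Tropp, 2015, Theorem 4.1.1.) Let $X=\sum_ig_iX_i$, with fixed $n_1\times n_2$ matrices $X_i$ and independent standard Gaussians $g_i$. Then*
$$\mathbb E\|X\|\le\sqrt{2\max\{\|\mathbb EXX^\top\|,\|\mathbb EX^\top X\|\}\log(n_1+n_2)} .$$

*(c) (Tropp, 2015, Theorem 5.1.1.) Let $Y$ be a sum of independent positive semidefinite $k\times k$ matrices of norm at most $b$. Let $\mu_-$ and $\mu_+$ be the smallest and largest eigenvalues of $\mathbb EY$. Then*
$$\Pr(\lambda_{\min}(Y)\le\mu_-/2)\le ke^{-\mu_-/(8b)},\qquad\Pr(\lambda_{\max}(Y)\ge2\mu_+)\le ke^{-\mu_+/(3b)} .$$

*(d) (Srebro et al., 2010, Theorem 1, for the squared loss.) Suppose $f^*$ and all members of $\mathcal H$ are bounded by a constant. Let $\mathcal R_n$ be the supremum of the empirical Rademacher complexity of $\mathcal H$ over samples of size $n$. With probability at least $1-\delta$, every $h\in\mathcal H$ satisfies*
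$$\|h-f^*\|_{L^2(P)}^2\le2|\mathbf h-\mathbf f^*|^2+C\big(\mathcal R_n^2\log^3n+\log(1/\delta)/n\big).$$

**Lemma D.2.** *Suppose $|\hat{\mathbf f}-\mathbf y|^2\le|\mathbf f^\circ-\mathbf y|^2+1/n$ and $\langle g,\hat{\mathbf f}-\mathbf f^\circ\rangle\le\alpha|\hat{\mathbf f}-\mathbf f^\circ|+\beta$, with $\alpha\ge0$. Then*
$$|\hat{\mathbf f}-\mathbf f^*|^2\le3|\mathbf f^\circ-\mathbf f^*|^2+\frac{8\alpha^2+2}n+\frac{4\beta}{\sqrt n}.$$

*Proof.* Put $\delta=|\hat{\mathbf f}-\mathbf f^*|$ and $\delta_0=|\mathbf f^\circ-\mathbf f^*|$. Since $\mathbf y=\mathbf f^*+g/\sqrt n$,
$$\delta^2\le\delta_0^2+\frac2{\sqrt n}\big(\alpha(\delta+\delta_0)+\beta\big)+\frac1n .$$
Use $2\alpha\delta/\sqrt n\le\delta^2/2+2\alpha^2/n$, and the same bound for $\delta_0$. $\square$

**Lemma D.3.** *Let $\mathcal H=\{\sum_{j\le n}\sigma_{b_j}(w_j^\top\cdot):\sum_j|b_j|\le6\}$. Every estimator $h$ with values in $\mathcal H$ has risk at most $2\,\mathbb E|\mathbf h-\mathbf f^*|^2+C(\log n)^4/n$.*

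*Proof.* Condition on the pool. Members of $\mathcal H$ are bounded by 6, and $|f^*|\le1$. Let $B=(B_k)_k$, and let $\varsigma_i$ be independent random signs. For any inputs, the quantity $|\frac1n\sum_i\varsigma_iB(w_j^\top x_i)|$ has mean at most $n^{-1/2}$. Changing one sign changes it by at most $2/n$. The bounded differences inequality and a union bound over $j$ give $\mathcal R_n\le C\sqrt{\log n/n}$. Apply Lemma D.1(d) with $\delta=1/n$. $\square$

## E PROOFS FOR THE SCALING ALGORITHM

### E.1 Proof of Theorem 4.1

For the analysis, run one further iteration to define $A_{J+1}$. Put $R_s=(K_{A_s}+\theta_s)^{-1}$, so that
$$A_{s+1}^{-1}=I+\Gamma(R_s)/r .$$
Clearly $0\prec A_s\preceq I$.

We first show that
$$A_{s+1}^{-1}\preceq2A_s^{-1}\qquad(0\le s\le J). \tag{8}$$
For $s=0$, this follows from $\Gamma(R_0)\preceq G/\theta_0\preceq I$. Suppose it holds at $s-1$. Then $A_s\succeq A_{s-1}/2$ and $\theta_s=\theta_{s-1}/2$, so $R_s\preceq2R_{s-1}$. Applying $\Gamma$ gives (8) at $s$.

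**(a)** The inequality $aa^\top\preceq2A_s$ is equivalent to $a^\top A_s^{-1}a\le2$. It holds at $s=0$. If it holds at $s$, then $K_{A_s}\succeq K_a/2$, and
$$a^\top A_{s+1}^{-1}a=|a|^2+\frac1r\operatorname{Tr}(K_aR_s)\le1+\frac2r\,d(K_a,2\theta_s)\le1+\frac2r\,d(K_a,\theta)\le2 .$$

**(b)** By (8), $A\preceq2A_{J+1}$. Therefore
$$d(K_A,\theta)=\operatorname{Tr}(A\,\Gamma(R_J))\le2\operatorname{Tr}(A_{J+1}\Gamma(R_J))=2r\operatorname{Tr}(I-A_{J+1}).$$
Since $R_J\preceq I/\theta$, we have $A_{J+1}\succeq(I+G/(r\theta))^{-1}$. Hence $\operatorname{Tr}(I-A_{J+1})\le d(G,r\theta)$.

**(c)** By (8), $\Gamma(R_J)\preceq rA_{J+1}^{-1}\preceq2rA^{-1}$.

The assertions for splines follow from Lemma B.1. $\square$

### E.2 Proof of Corollary 4.2

Run Algorithm 1 on $T_1^\top,\dots,T_N^\top$ with $\theta=\lambda$. Transposition changes neither $G$ nor $d(K_a,\lambda)$. Put
$$M=\sum_{k,l}A_{kl}T_k^\top T_l,\qquad\tilde\ell_j=2[M(M+\lambda)^{-1}]_{jj}.$$
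Theorem 4.1(b) gives $\sum_j\tilde\ell_j\le8\pi\sqrt{r/\lambda}$. For $a$ as in the statement, Theorem 4.1(a) gives $T_a^\top T_a\preceq2M$. The map $Y\mapsto Y(Y+\lambda)^{-1}=I-\lambda(Y+\lambda)^{-1}$ preserves the semidefinite order. Hence
$$T_a^\top(K_a+\lambda)^{-1}T_a=T_a^\top T_a(T_a^\top T_a+\lambda)^{-1}\preceq2M(2M+\lambda)^{-1}\preceq2M(M+\lambda)^{-1}.$$
Comparing diagonal entries proves the claim. $\square$
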